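\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\eps}{\epsilon}
\newcommand{\hE}{\widehat E}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{On the Multiphase Ohta--Kawasaki Free Energy and Its Crystalline and Quasicrystalline Global Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
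\maketitle

\section*{Abstract}

We study the sharp interface Ohta--Kawasaki free energy with several phases on flat tori of dimension $d\ge2$. For $2^n$ phases of equal volume, $2\le n\le d$, whose charges split into $n$ weakly coupled binary sub-charges with distinct interfacial tensions, we prove that the least energy per unit volume is attained precisely by rectangular checkerboards. The long range coefficient matrix is non-degenerate, and the required weakness of the coupling does not depend on the torus. Thus four phases can crystallize in the plane, and eight phases can form a triply periodic crystal in space. The proof rests on a local quadratic stability estimate for binary lamellae. When many phases and a degenerate coefficient matrix are allowed, we show that any finitely generated Fourier module spanning $\R^d$ can be prescribed. In particular, for some parameters no periodic pattern is optimal, and the global minimizers on large three-dimensional tori converge, around most points, to icosahedral quasicrystals.

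\section{Introduction}

A multiblock copolymer is a chain in which blocks of mutually repelling monomers are tied together. The blocks cannot demix macroscopically, so a melt of such chains orders on the scale of the molecules. The variety of observed morphologies grows quickly with the number of monomer types \cite{Bates}. The Ohta--Kawasaki (O--K) free energy \cite{OK} and its multiphase version \cite{NO,RW03} attribute this ordering to two isotropic effects: interfacial tension and a Coulomb interaction.

We work in the sharp interface limit. Let $\mathcal S$ be a finite set of phases with volume fractions $\omega_s>0$, $\sum_s\omega_s=1$. Let $\Omega=\R^d/\Gamma$ be a flat torus, where $\Gamma$ is any lattice and $d\ge2$. A \emph{configuration} is a map $u:\Omega\to\mathcal S$ such that each $\Omega_s=\{u=s\}$ has finite perimeter and volume $\omega_s|\Omega|$. Its free energy is
\begin{equation}\label{J}
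\begin{aligned}
J(u)={}&\frac12\sum_{s\ne t}c_{st}\,\Hd(\partial^*\Omega_s\cap\partial^*\Omega_t)\\
&+\sum_{s,t}\gamma_{st}\int_\Omega\int_\Omega\big(\mathbf 1_{\Omega_s}(x)-\omega_s\big)G(x,y)\big(\mathbf 1_{\Omega_t}(y)-\omega_t\big)\,dx\,dy,
\end{aligned}
\end{equation}
where $G$ is the Green's function of $-\Delta$ on $\Omega$. The tensions $c_{st}=c_{ts}$ are positive and satisfy the triangle inequalities, so global minimizers exist \cite{AB}. Following Xu and Du \cite[Section 5]{XD}, we call $[\gamma_{st}]$ \emph{admissible} if it is symmetric, positive semi-definite, and annihilates $(\omega_s)$. It is \emph{non-degenerate} if in addition its nullity is one.

The model is meant to predict ordered patterns in two and three dimensions, but the exact results on large domains that we know of in the literature concern lamellae. Xu and Du \cite{XD} found a rich phase diagram for three phases in 1-D. They asked what happens in higher dimensions, for quaternary systems, and over the whole range of admissible matrices. They also observed that the generalized charges can be decomposed into sub-charges, and that a pattern which is optimal for every sub-charge is optimal for the whole system \cite[Appendices A and B]{XD}. A variant of this observation is our starting point.

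Our first result is a crystallization theorem (Theorem \ref{thmA}). We take $2^n$ phases of equal volume, $2\le n\le d$, made of $n$ sub-charges with distinct tensions. A small parameter $\eps$ couples the sub-charges and makes the matrix non-degenerate. The optimal patterns are then exactly the rectangular checkerboards with certain side lengths. For four phases these are doubly periodic crystals in 2-D and arrays of rectangular columns in 3-D. For eight phases in 3-D they are triply periodic crystals. Nothing is assumed about the shape or the arrangement of the domains, and the threshold for $\eps$ is independent of the torus. The tensions do have to be restricted: for four phases and two equal tensions, the optimal pattern is the cyclic lamellar pattern $ABCD\cdots ABCD$ (Proposition \ref{propC}).

Our second result shows how much the admissible range contains (Theorem \ref{thmB}). Given any finitely generated subgroup $\Lambda$ that spans $\R^d$, we construct parameters whose optimal patterns have Fourier module $\Lambda$, up to an orthogonal transformation. This yields every Bravais lattice, as well as decagonal quasicrystals in 2-D and icosahedral quasicrystals in 3-D. Here the number of phases is large, the matrix is degenerate, and the rotational symmetries permute the phases.

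Section \ref{sec:back} reviews related work, and Section \ref{sec:res} states the results. Section \ref{sec:one} proves a stability estimate for one sub-charge. Section \ref{sec:coupled} treats checkerboards, and Section \ref{sec:locked} treats cyclic lamellae and quasicrystals. Section \ref{sec:disc} lists open problems. Two auxiliary computations are placed in the appendices.

\section{Background and related studies}\label{sec:back}

\subsection{Binary systems}

In 1-D, periodicity of minimizers goes back to M\"uller \cite{Mu} and to Ren and Wei \cite{RW00}. In higher dimensions, Alberti, Choksi and Otto \cite{ACO} proved that the energy of minimizers is uniformly distributed. Acerbi, Fusco and Morini \cite{AFM} obtained quantitative local minimality of strictly stable sets on a fixed torus. Exact stripes were found for related functionals with an anisotropic perimeter and faster decaying kernels, see, e.g., \cite{DR}.

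The closest work to ours is due to Reggiani. He proved that at equal volume fractions the binary O--K energy is minimized by lamellae on compatible tori, first for $d\le7$ \cite{R1} and then for all $d$ by a calibration \cite{R2}. For $d\le 7$ he also treated nearly equal fractions, by absorbing a small remainder with the help of the regularity theory for minimizers. His calibration identity is an essential input here, and we recall it in Lemma \ref{lem:cal}. We add a local quantitative version of its equality case, which holds for all configurations and uses no regularity of interfaces.

\subsection{Ternary and quaternary systems}

In 1-D, Ren and Wei \cite{RW03} showed that cyclic $ABC$ patterns are local minimizers, and conjectured that global minimizers are cyclic. Xu and Du \cite{XD} showed that other patterns do better for some parameters. Van Gennip and Peletier \cite{GP} described the 1-D global minimizers for a degenerate matrix that models a blend. In 2-D, Alama, Bronsard, Lu and Wang studied ternary \cite{ABLW1} and quaternary \cite{ABLW2} systems in which all phases but one have vanishing volume, and described the bubbles that make up the minimizers. In the present work no volume fraction tends to zero.

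\subsection{Crystals and quasicrystals in other models}

For point particles, crystallization is known for suitable potentials in 2-D \cite{Th} and, with a three-body term, in 3-D \cite{FT}. A recent preprint treats planar Coulomb systems with hard cores \cite{sq}. Quasicrystals have been predicted for free energies that favor two wavelengths \cite{LP,SAKR}, and Sturmian ground states have been constructed for 1-D lattice gases \cite{EKM}. In those quasicrystal models the dependence of the interaction on distance is designed, whereas in \eqref{J} only finitely many coefficients are free.

We borrow three further ideas. Slowly varying phases and averaged Lagrangians come from modulation theory \cite{Wh}. Null Lagrangians were used to localize the stability of a crystal in \cite{CDKM}. Our quasicrystals are multigrids in the sense of de Bruijn \cite{dB}.

\section{Global minimizers in two and more dimensions}\label{sec:res}

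Configurations are identified with their periodic lifts to $\R^d$. We write $\Omega_L=\R^d/L\Z^d$ and
\[
J_*=\inf\big\{J(u)/|\Omega|:\ \Omega\text{ a flat torus},\ u\text{ a configuration on }\Omega\big\}.
\]
The local distance from $u$ to a family $\mathcal U$ of maps $\R^d\to\mathcal S$ is
\[
\mathrm d_\rho(x)=\inf_{U\in\mathcal U}\big|\{y\in B_\rho(x):u(y)\ne U(y)\}\big| .
\]
Let $\sq\theta=\sgn\cos\theta$. A \emph{lamella of width $h$} is a function $\ell(x)=\sq(p\cdot x+t)$ with $|p|=\pi/h$. For a function $w$ of locally bounded variation with values $\pm1$, we write $\Sigma_w=\partial^*\{w=1\}$.

\begin{definition}
A \emph{sub-charge} is a map $w:\mathcal S\to\{\pm1\}$ with $\sum_s\omega_sw(s)=0$.
\end{definition}

Given a configuration $u$, we also write $w$ for $w\circ u$. It has mean zero, and its \emph{field} is $E=\nabla v$, where $\Delta v=w$ on $\Omega$. The admissible matrix $[w(s)w(t)]$ contributes $\int_\Omega|E|^2$ to \eqref{J}. The tensions $\sigma\mathbf 1_{\{w(s)\ne w(t)\}}$ contribute $\sigma\Hd(\Sigma_w)$.

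\subsection{Checkerboards}

Let $\sigma_1,\dots,\sigma_n>0$ and $\eps>0$. We take
\begin{equation}\label{par}
\mathcal S=\{\pm1\}^n,\qquad\omega_s=2^{-n},\qquad
\gamma_{st}=\frac1\eps\Big(\prod_{i=1}^n(1+\eps s_it_i)-1\Big)=\sum_{I\ne\varnothing}\eps^{|I|-1}s_It_I,
\end{equation}
where $I\subseteq\{1,\dots,n\}$ and $s_I=\prod_{i\in I}s_i$. The functions $s\mapsto s_I$ form an orthogonal basis of $\R^{\mathcal S}$, so this matrix is admissible and non-degenerate. We assume that
\begin{equation}\label{ten}
c_{st}=\sigma_i\ \text{ if $s,t$ differ only in coordinate $i$},\qquad
c_{st}\ge\sum_{i:\,s_i\ne t_i}\sigma_i-\eps^2\ \text{ otherwise}.
\end{equation}
This leaves room for all triangle inequalities to be strict. A \emph{checkerboard of widths $h_1,\dots,h_n$} is a map $(\ell_1,\dots,\ell_n):\R^d\to\mathcal S$, where $\ell_i$ is a lamella of width $h_i$ and the normals are mutually orthogonal.

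\begin{theorem}\label{thmA}
Let $2\le n\le d$, and let $\sigma_1,\dots,\sigma_n$ be distinct. There is $\eps_0=\eps_0(d,\sigma_1,\dots,\sigma_n)>0$ with the following property. If $0<\eps<\eps_0$ and \eqref{par}--\eqref{ten} hold, there are widths $h_i=(6\sigma_i)^{1/3}+O(\eps)$ such that the family $\mathcal U$ of checkerboards of these widths satisfies:
\begin{enumerate}[label=(\roman*)]
\item $J(u)=J_*|\Omega|$ if and only if $u\in\mathcal U$. Hence, on any torus that carries a member of $\mathcal U$, the global minimizers are exactly the members it carries.
\item For every $\rho>0$ there is $C$, independent of $\Omega$ and $u$, such that
\[
\int_\Omega\mathrm d_\rho(x)^2\,dx\le C\big(J(u)-J_*|\Omega|\big).
\]
\item For every $\rho>0$ there is $C$ such that, for all $L\ge1$, every global minimizer on $\Omega_L$ satisfies $L^{-d}\int_{\Omega_L}\mathrm d_\rho^2\le CL^{-2}$.
\end{enumerate}
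\end{theorem}

For $n=2$, denote the phases $(+,+),(-,+),(-,-),(+,-)$ by $A,B,C,D$.

\begin{proposition}\label{propC}
Let $n=2$ and let $\eps>0$ be arbitrary in \eqref{par}. Suppose that $c_{AB}=c_{BC}=c_{CD}=c_{DA}=\sigma$ and $c_{AC},c_{BD}\ge2\sigma/(1+\eps/8)$. Then $J(u)=J_*|\Omega|$ if and only if $u$ consists of flat layers $ABCD\cdots ABCD$ of width $h/2$, where $h^3=6\sigma/(1+\eps/8)$.
\end{proposition}

For small $\eps$ this covers \eqref{ten} with $\sigma_1=\sigma_2$. So the word ``distinct'' cannot be dropped from Theorem \ref{thmA}.

\subsection{Prescribed Fourier modules}

Let $\Lambda\subset\R^d$ be a finitely generated additive group that spans $\R^d$. Let $\widehat\Lambda$ be the torus of additive maps $t:\Lambda\to\R/2\pi\Z$. For a finite generating set $\Lambda_0\subset\Lambda\setminus\{0\}$, a \emph{multigrid} is a map of the form
\begin{equation}\label{multi}
U(x)=\Big(\Big\lfloor\frac4\pi\big(Ok\cdot x+t(k)\big)\Big\rfloor\bmod8\Big)_{k\in\Lambda_0},\qquad O\in O(d),\quad t\in\widehat\Lambda .
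\end{equation}
The indicator functions of its phases are quasiperiodic, and their frequencies together generate $O\Lambda$. It is periodic with respect to a lattice if and only if $\Lambda$ is discrete.

\begin{theorem}\label{thmB}
Let $\Lambda$ be as above and invariant under a finite, possibly trivial, group $\mathcal G\subset O(d)$. There are a $\mathcal G$-invariant set $\Lambda_0$, a set of phases $\mathcal S\subset(\Z/8\Z)^{\Lambda_0}$, volume fractions, tensions and an admissible (degenerate) matrix such that the family $\mathcal U$ of multigrids \eqref{multi} satisfies:
\begin{enumerate}[label=(\roman*)]
\item $J(u)=J_*|\Omega|$ if and only if $u\in\mathcal U$. If $\Lambda$ is not discrete, $J_*$ is attained on no torus.
\item For all $\rho,\eta>0$ there is $C$, independent of $\Omega$ and $u$, such that
\[
\big|\{x\in\Omega:\mathrm d_\rho(x)>\eta\}\big|\le C\big(J(u)-J_*|\Omega|\big).
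\]
\item Global minimizers $u_L$ on $\Omega_L$ satisfy $L^{-d}J(u_L)\to J_*$ as $L\to\infty$. Hence $L^{-d}|\{\mathrm d_\rho>\eta\}|\to0$ for all $\rho,\eta>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $O=\mathrm{Id}$ and $t=0$, the group $\mathcal G$ preserves the interfaces of \eqref{multi} and permutes its phases. If $\Lambda$ is generated by the vertices of a regular decagon or icosahedron centered at the origin, we obtain decagonal or icosahedral quasicrystals.
\end{remark}

\section{Stability of a single sub-charge}\label{sec:one}

\subsection{The defect measure}

For the energy $\sigma\Hd(\Sigma_w)+\int|E|^2$, a lamella of width $h$ has density $\sigma/h+h^2/12$. This is least when $h^3=6\sigma$. In this section we scale lengths so that $h=2$ and $\sigma=4/3$.

Let $w\in BV_{\rm loc}(\R^d;\{\pm1\})$ and $E=\nabla v$ with $\Delta v=w$. Then $E\in W^{1,p}_{\rm loc}$ for all $p<\infty$. Put $r=|E|$, $\hE=E/r$ and $M=\nabla E$. The set $\{E=0\}$ is null, since $M=0$ a.e.\ on it while $\operatorname{tr}M=\pm1$. Let $M^\perp$ be the block of $M$ on $\hE^\perp$, let $\tau=\operatorname{tr}M^\perp$, and let $b$ be the component of $M\hE$ orthogonal to $\hE$. Then
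\[
\hE\cdot M\hE=w-\tau,\qquad|M-w\hE\otimes\hE|^2=\tau^2+2|b|^2+|M^\perp|^2 .
\]
Define
\[
f(r)=\begin{cases}r-r^3/3,&r\le1,\\2/3,&r\ge1,\end{cases}\qquad
\beta(r)=\begin{cases}r^2/6,&r\le1,\\ \frac2{3r}-\frac1{2r^2},&r\ge1,\end{cases}\qquad F=f(r)\hE,
\]
and $Q=(2\beta+r\beta')|b|^2+(\beta+r\beta')\tau^2+\beta|M^\perp|^2$. All three coefficients in $Q$ are positive for $r>0$. With $\nu$ the outer normal of $\{w=1\}$, the \emph{defect} is the measure
\[
D=\big(\tfrac43-2F\cdot\nu\big)\Hd\llcorner\Sigma_w+\big((r^2-1)_++Q\big)\,dx .
\]
It is nonnegative. More precisely,
\begin{equation}\label{coer}
\tfrac43-2F\cdot\nu\ge\tfrac43(1-r)_+^2+f(r)|\hE-\nu|^2,\qquad
Q\ge c\,r^2|M-w\hE\otimes\hE|^2\ \text{ for }r\le2 .
\end{equation}

The next lemma is Reggiani's calibration identity \cite[Theorem 4.2]{R2}. We include the proof because we need the form of $D$.

\begin{lemma}\label{lem:cal}
If $w$ and $v$ are defined on a torus $\Omega$, then $\frac43\Hd(\Sigma_w)+\int_\Omega|E|^2=|\Omega|+D(\Omega)$.
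\end{lemma}

\begin{proof}
We have $2\int_{\Sigma_w}F\cdot\nu=\int w\dv F$ and $w\dv F=f'+(f/r-f')w\tau$. Moreover $f'+r^2=1+(r^2-1)_+$ and $f/r-f'=2\beta+r\beta'$. For smooth $v$, with $w=\Delta v$, the divergence of $\beta(r)(wE-ME)$ is
\[
\beta\,(w^2-|M|^2)+r\beta'\big(w\,\hE\cdot M\hE-|M\hE|^2\big)=(2\beta+r\beta')w\tau-Q .
\]
So this expression has integral zero, and by mollification the same holds for our $v$. Combining these facts gives the claim.
\end{proof}

We write $E_\ell$ for the periodic, mean zero field of a lamella $\ell$. In suitable coordinates $E_\ell=z(x_1)e_1$, where $z$ is the $4$-periodic triangle wave with $z(t)=t$ on $[-1,1]$. Part (ii) below is a sequential form of the equality case in \cite{R2}.

\begin{lemma}\label{lem:comp}
\begin{enumerate}[label=(\roman*)]
\item $\Hd(\Sigma_w\cap B_R)\le C_R\big(1+D(B_{R+2})\big)$.
\item Suppose that the defects of pairs $(w_k,E_k)$ tend to zero on every ball. Then there is a lamella $\ell$ of width $2$ such that, along a subsequence, $w_k\to\ell$ in $L^1_{\rm loc}$ and $E_k\to E_\ell$ locally uniformly.
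\end{enumerate}
\end{lemma}

\begin{proof}
On any ball $B$ we have $\int_B|E|^2\le|B|+D(B)$. Interior estimates for $\Delta v=w$ then bound $\|E\|_{W^{1,p}(B_{R+1})}$ by $C_{R,p}(1+D(B_{R+2}))$. For a cutoff $\zeta\ge0$,
\[
\tfrac43\int_{\Sigma_w}\zeta\,d\Hd\le\int\zeta\,dD+\int w\dv(\zeta F).
\]
Since $F$ is a bounded Lipschitz function of $E$, (i) follows.

In (ii), these bounds give a subsequence with $w_k\to w$ in $L^1_{\rm loc}$, and $E_k\to E$ locally uniformly and weakly in $W^{1,p}_{\rm loc}$. The limit satisfies $r\le1$. By \eqref{coer}, $|E_k|^2\nabla E_k-w_kE_k\otimes E_k\to0$ in $L^2_{\rm loc}$, so $M=w\hE\otimes\hE$ a.e. Thus $|\nabla r|=1$ a.e., and $\{r=1\}$ is null.

By \eqref{coer} again, $w$ is constant on each component of the open set $\{r<1\}$. There $M$ is harmonic with $|M|=1$, hence constant. So $E=w\,(x\cdot e-t)e$ on the component, for some unit vector $e$ and some $t$. The component is open and relatively closed in the slab $\{|x\cdot e-t|<1\}$, so it equals this slab. These disjoint slabs are parallel and have full measure, so consecutive ones are adjacent. Continuity of $E$ forces their signs to alternate.
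\end{proof}

\subsection{A local quadratic estimate}

\begin{proposition}\label{prop:stab}
For every $R>0$ there are $R'\ge R+2$, $\delta_0>0$ and $C$ with the following property. If $\delta:=D(B_{R'})^{1/2}\le\delta_0$, then some lamella $\ell$ of width $2$, with unit normal $e$, satisfies
\begin{gather}
\int_{B_R}\dist(x,\Sigma_\ell)\,|w-\ell|\,dx\le C\delta^2,\qquad\int_{B_R}|w-\ell|\,dx\le C\delta,\label{stab}\\
\Hd\big(\Sigma_w\cap B_R\cap\{|\nu\cdot e|<0.9\}\big)\le C\delta^2 .\label{tilt}
\end{gather}
\end{proposition}

The difficulty is that the weight $r^2$ in \eqref{coer} vanishes in the middle of each layer. The orientation has to be carried across these midplanes.

\begin{proof}
Fix an even integer $T\ge R+4$ and a small $\eta=\eta(T)>0$. Constants may depend on $T$. By Lemma \ref{lem:comp}(ii), we can choose $R'$ and $\delta_0$ so that, after a rotation and a translation of length at most $2$,
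\begin{equation}\label{close}
\|E-z(x_1)e_1\|_{L^\infty(B_{5T})}+\|w-z'(x_1)\|_{L^1(B_{5T})}\le\eta,\qquad\delta_0\le\eta,
\end{equation}
and $B_{5T}$ lies in the original ball $B_{R'}$. Write $x=(x_1,x')$. For integers $|j|\le2T$ let
\[
Y_j=\{|x_1-j|<a_j,\ |x'|<2T\},\qquad a_j=7/8\ \text{ for odd }j,\qquad a_j=1/4\ \text{ for even }j .
\]
Consecutive cylinders overlap.

\emph{Step 1: odd $j$.} On $Y_j$ we have $1/10\le r\le2$ and
\[
\nabla\hE=r^{-1}(\mathrm{Id}-\hE\otimes\hE)(M-w\hE\otimes\hE).
\]
By \eqref{coer} and Poincar\'e's inequality, $\|\hE-e^{(j)}\|_{L^2(Y_j)}\le C\delta$ for some unit vector $e^{(j)}$. Hence $\|M-w\,e^{(j)}\otimes e^{(j)}\|_{L^2(Y_j)}\le C\delta$.

\emph{Step 2: even $j$.} We show that $\|M-w\bar A\|_{L^2(Y_j)}\le C\delta$ for a constant matrix $\bar A$. Changing the signs of $w$ and $v$ if necessary, assume that $z'(j)=1$. On $Y^+=\{|x_1-j|<1/2,\ |x'|<3T\}$ we have $r\le3/4$, so $\Hd(\Sigma_w\cap Y^+)\le C\delta^2$. Poincar\'e's inequality in $BV$ and \eqref{close} give $\|w-1\|_{L^2(Y^+)}\le C\delta$. The Newtonian potential $v_0$ with $\Delta v_0=(w-1)\mathbf 1_{Y^+}$ therefore satisfies $\|\nabla v_0\|_{H^1(Y^+)}\le C\delta$.

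Let $V=v-v_0$, $A=\nabla^2V$ and $N=A^2-A$. The field $\nabla V-(x_1-j)e_1$ is harmonic in $Y^+$, with $L^2$ norm at most $C\eta$. So on a cylinder $Y'$ with $Y_j\Subset Y'\Subset Y^+$, the matrix $A$ is $C\eta$-close to $e_1\otimes e_1$ in $C^1$. Since $\hE\otimes\hE$ is a projection, on $Y'$ we have
\[
|N|\le C|A-\hE\otimes\hE|\le C\big(|M-w\hE\otimes\hE|+|w-1|+|\nabla^2v_0|\big).
\]
Also $|N|\le C$ and $|\nabla V|\le r+|\nabla v_0|$. Thus $\int_{Y'}|\nabla V|^2|N|^2\le C\delta^2$. As $\partial_1^2V\ge1/2$, we have $\int_{Y'}|\nabla V|^{-2/3}\le C$. H\"older's inequality yields
\begin{equation}\label{half}
\int_{Y'}|N|^{1/2}\le C\delta^{1/2}.
\end{equation}

Next, $\partial_cN=(\partial_cA)A+A\,\partial_cA-\partial_cA$. If the undifferentiated factors $A$ are replaced by $e_1\otimes e_1$, the $(1,1)$ entry of the right-hand side is $\partial_{11c}V$, and its $(a,b)$ entry is $-\partial_{abc}V$ for $a,b\ge2$. Every third derivative of $V$ is of one of these two kinds. For small $\eta$ it follows that
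\[
|\nabla A|\le C|\nabla N|\quad\text{on }Y'.
\]
Since $A$ is harmonic, $\Delta N=2\sum_c(\partial_cA)^2$. Hence $|\Delta N|\le C|\nabla N|$, and
\[
\Delta|N|^2\ge|\nabla N|^2-C|N|^2 .
\]
By the local maximum principle \cite[Theorem 9.20]{GT}, the interior supremum of the subsolution $|N|^2$ is bounded by a multiple of its $L^p$ quasi-norm, for any $p>0$. With $p=1/4$, \eqref{half} gives $|N|\le C\delta$ on a fixed neighborhood of $\overline{Y_j}$. Testing the last inequality with a cutoff gives $\|\nabla N\|_{L^2(Y_j)}\le C\delta$. So $\|\nabla A\|_{L^2(Y_j)}\le C\delta$, and we take for $\bar A$ the mean of $A$ over $Y_j$.

\emph{Step 3: slicing.} Because of the overlaps, all constant matrices found above agree up to $C\delta$. Let $e=e^{(1)}$, so that $|e-e_1|\le C\eta$. Rotate the coordinates slightly to make $e=e_1$. The $L^\infty$ bound in \eqref{close} persists with $C\eta$ in place of $\eta$. Write $E=(E_1,E')$ and $\mathcal C=(-T,T)\times B'_T$, where $B'_T=\{|x'|<T\}$. By Steps 1 and 2 and Poincar\'e's inequality,
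\[
\|\nabla E_1-we_1\|_{L^2(\mathcal C)}+\|E'\|_{H^1(\mathcal C)}\le C\delta .
\]
On $\mathcal C\cap\{|x_1|<1/8\}$, the gradient of $E_1-x_1$ has $L^2$ norm at most $C\delta$. By the trace inequality, $a(x')=E_1(0,x')$ and its mean $\bar a$ satisfy $\|a-\bar a\|_{L^2(B'_T)}\le C\delta$. Also $|a|\le C\eta$.

For a.e.\ $x'$ define
\[
\kappa(x')^2=\int_{-T}^T\Big(|\partial_1E_1-w|^2+|E'|^2+|\partial_1E'|^2+(r^2-1)_+\Big)dx_1+\sum\big(\tfrac43-2F\cdot\nu\big),
\]
where the sum runs over the jumps of $w(\cdot,x')$ in $(-T,T)$. By the slicing theory for $BV$ functions \cite[Section 3.11]{AFP}, $\int_{B'_T}\kappa^2\le C\delta^2$. Moreover $\nu_1>0$ at downward jumps and $\nu_1<0$ at upward jumps.

Consider a line on which $\kappa$ is below a small constant. Define $y$ by $y'=w$ and $y(0)=a$. Then $|y-E_1|+|E'|\le C\kappa$ on the line. By \eqref{coer}, $y\ge1-C\kappa$ at each downward jump and $y\le-1+C\kappa$ at each upward jump. Since $y$ is $1$-Lipschitz and $\int(|y|-1-C\kappa)_+\le\kappa^2$, we also have $|y|\le1+C\kappa$, with a larger $C$. Finally, $y$ increases near $0$ by \eqref{close}. So $w(\cdot,x')$ has exactly one jump within $C\kappa$ of each point $j-a$, for odd $|j|<T$, and no others. With $\ell(x)=z'(x_1+\bar a)$ we obtain
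\[
\int_{-T}^T\dist(x,\Sigma_\ell)\,|w-\ell|\,dx_1\le C\big(\kappa^2+|a-\bar a|^2\big).
\]
On the remaining lines this bound is trivial. Integrating in $x'$ gives the first estimate in \eqref{stab}. The second follows by treating $\{\dist(x,\Sigma_\ell)\le\delta\}$ separately.

At a point of the set in \eqref{tilt}, either $r\le1/2$ or $\hE$ is $C\eta$-close to $\pm e$. In both cases $\frac43-2F\cdot\nu\ge c$ by \eqref{coer}. This proves \eqref{tilt}.
\end{proof}

By scaling, these results hold for any width $h$, with constants that are locally uniform in $h$. Lemma \ref{lem:cal} then reads
\begin{equation}\label{calh}
\frac{h^3}6\Hd(\Sigma_w)+\int_\Omega|E|^2=\frac{h^2}4|\Omega|+D(\Omega).
\end{equation}

\section{Weakly coupled sub-charges}\label{sec:coupled}

In this section we prove Theorem \ref{thmA}. At $\eps=0$, the sub-charges form lamellae at arbitrary angles. The coupling favors right angles, but it could also bend or stretch the layers. We show that the gain from such distortions is of second order, so that Proposition \ref{prop:stab} controls it.

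Constants $c,C$ depend only on $d$ and the $\sigma_i$. Constants $C_R$ may also depend on a length $R$ chosen below.

\subsection{Splitting of the free energy}

Write $u=(u_1,\dots,u_n)$, $\Sigma_i=\Sigma_{u_i}$ and $u_I=\prod_{i\in I}u_i$. Let $E_I$ be the field of $u_I$. On $\T^n=(\R/2\pi\Z)^n$, put $\sq_I\theta=\prod_{i\in I}\sq\theta_i$. For a positive definite $n\times n$ matrix $g$, let $\Phi_I(\cdot,g)$ be the mean zero solution of
\[
-\sum_{i,j}g_{ij}\,\partial_{\theta_i}\partial_{\theta_j}\Phi_I=\sq_I .
\]
It depends smoothly on $g$ as an element of $W^{2,p}(\T^n)$, for every finite $p>1$. The mean of $\sq_I\Phi_I$ is
\[
H_I(g)=\sum_m\frac1{m^{\rm T}gm}\prod_{i\in I}\frac4{\pi^2m_i^2},
\]
where $m\in\Z^n$ has odd entries on $I$ and zero entries elsewhere. Let $\diag g$ be the diagonal part of $g$. Averaging over the signs of the $m_i$ and using the convexity of $1/t$ gives
\begin{equation}\label{jensen}
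H_I(g)\ge H_I(\diag g),\qquad H_{\{i,j\}}(g)\ge H_{\{i,j\}}(\diag g)+\frac{c\,g_{ij}^2}{(g_{ii}+g_{jj})^3}.
\end{equation}
The last term comes from $m_i,m_j=\pm1$.

If $p_1,\dots,p_n$ are linearly independent with Gram matrix $g$, the pattern $u_i=\sq(p_i\cdot x+t_i)$ has the right volume fractions. Its energy density is
\begin{equation}\label{dens}
\sum_i\frac{\sigma_i}\pi\sqrt{g_{ii}}+\sum_{I\ne\varnothing}\eps^{|I|-1}H_I(g).
\end{equation}
Restrict \eqref{dens} to diagonal matrices with entries $\pi^2/h_i^2$. At $\eps=0$ it equals $\sum_i(\sigma_i/h_i+h_i^2/12)$, which has a non-degenerate minimum at $h_i=(6\sigma_i)^{1/3}$. The implicit function theorem gives a critical point $h_i=(6\sigma_i)^{1/3}+O(\eps)$. These are the widths in Theorem \ref{thmA}. Put $k_i=\pi/h_i$ and $g^0=\diag(k_1^2,\dots,k_n^2)$, and let $\bar J$ be the value of \eqref{dens} at $g^0$.

Define $\lambda_i$ by $\sigma_i=h_i^3/6+\eps\lambda_i$, and set
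\[
W(g)=\sum_i\frac{\lambda_i}\pi\sqrt{g_{ii}}+\sum_{|I|\ge2}\eps^{|I|-2}H_I(g),\qquad W_0=W(g^0).
\]
Criticality means that $\partial W/\partial g_{ii}=0$ at $g^0$. Since $H_I$ decreases in $g_{ii}$ for $i\in I$, this gives $0<\lambda_i\le C$. Fix $\alpha_0=1/(10n)$. Symmetric matrices with
\begin{equation}\label{near}
|g_{ij}-g^0_{ij}|\le2\alpha_0k_ik_j\quad\text{for all }i,j
\end{equation}
are uniformly positive definite. For them, \eqref{jensen} and Taylor's formula give
\begin{equation}\label{Wlow}
W(g)-W_0\ge c\sum_{i<j}g_{ij}^2-C\sum_i(g_{ii}-k_i^2)^2 .
\end{equation}

Let $D$ be the sum of the defects of the $u_i$ for the widths $h_i$. By \eqref{ten} and \eqref{calh},
\begin{equation}\label{split}
J(u)-\bar J|\Omega|\ge D(\Omega)+\eps\,\mathcal R(\Omega)-\eps^2\sum_{i<j}\Hd(\Sigma_i\cap\Sigma_j),
\end{equation}
where $\mathcal R$ is the signed measure
\[
\mathcal R=\sum_i\lambda_i\,\Hd\llcorner\Sigma_i+\Big(\sum_{|I|\ge2}\eps^{|I|-2}|E_I|^2-W_0\Big)dx .
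\]

\subsection{Cells and local phase functions}

Let $R$ be large. Take $R'$ and $\delta_0$ from Proposition \ref{prop:stab} for the radius $3R$ and the widths $h_i$. We will decrease $\delta_0$, depending on $R$ but not on $\eps$. Passing to a finite cover of $\Omega$ changes no energy density, so we may assume that all balls used below are embedded.

Choose a maximal $R$-separated set of points $x_K\in\Omega$, with Voronoi cells $K$. Each cell is convex, and $B_{R/2}(x_K)\subset K\subset\overline{B_R(x_K)}$. Put $\delta_K^2=D(B_{R'}(x_K))$. Then
\begin{equation}\label{overlap}
\sum_K\delta_K^2\le C_RD(\Omega).
\end{equation}
We call $K$ \emph{defective} if $\delta_K>\delta_0$. Otherwise Proposition \ref{prop:stab} provides lamellae $\ell_i=\sq(p_i\cdot x+t_i)$ that approximate the $u_i$ on $B_{3R}(x_K)$, and we put
\[
\alpha_K=\max_{i\ne j}\frac{|p_i\cdot p_j|}{k_ik_j}.
\]
Such a cell is \emph{skew} if $\alpha_K>\alpha_0$, and \emph{regular} if $\alpha_K\le\alpha_0$.

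We need phase functions that do not depend on the cell. There is a radial $\mathcal F_i\in C_c^\infty(\R^d)$ with
\[
\mathcal F_i*\sq(p\cdot x+t)=\cos(p\cdot x+t)\quad\text{whenever }|p|=k_i .
\]
Indeed, let $\mathcal F$ be a radial bump function whose Fourier transform does not vanish on the unit sphere. By the Paley--Wiener theorem, a multiple of $\widehat{\mathcal F}(\xi/k_i)\cos(\pi|\xi|/2k_i)/(k_i^2-|\xi|^2)$ serves as $\widehat{\mathcal F_i}$. We take $R$ larger than the radii of the supports.

Let $\psi_i=\mathcal F_i*u_i$. If $u_i=\ell_i$, then $\nabla\psi_i\otimes\nabla\psi_i-\psi_i\nabla^2\psi_i=p_i\otimes p_i$. In general, let $\tilde e_i$ be a unit eigenvector for the largest eigenvalue of this matrix, and define
\[
\theta_i=\arg\big(\psi_i-\sqrt{-1}\;\tilde e_i\cdot\nabla\psi_i/k_i\big).
\]
Reversing $\tilde e_i$ changes $\theta_i$ to $-\theta_i$. If $K$ is not defective, \eqref{stab} shows that $\psi_i$ is $C_R\delta_K$-close to $\cos(p_i\cdot x+t_i)$ in $C^4(B_{2R}(x_K))$. So for small $\delta_0$ the function $\theta_i$ is well defined and smooth there, up to sign and modulo $2\pi$. One of its determinations satisfies
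\begin{equation}\label{theta}
\|\theta_i-(p_i\cdot x+t_i)\|_{C^2(B_{2R}(x_K))}\le C_R\delta_K .
\end{equation}
Together with \eqref{stab}, this gives
\begin{equation}\label{replace}
\int_K|\cos\theta_i|\,|u_i-\sq\theta_i|\le C_R\delta_K^2,\qquad\int_K|u_i-\sq\theta_i|\le C_R\delta_K .
\end{equation}
Let $P$ be the $d\times n$ matrix with columns $\nabla\theta_i$, and let $g=P^{\rm T}P$. We take $\delta_0$ so small that \eqref{near} and $|\nabla^2\theta|\le1$ hold on $B_{2R}(x_K)$ for every regular cell $K$.

\subsection{Skew cells}

\begin{lemma}\label{lem:skew}
There are $c_1,R_1,\eps_1>0$ such that, if $R\ge R_1$ and $\eps<\eps_1$, every skew cell satisfies $\mathcal R(K)\ge c_1|K|-C_R\delta_K$.
\end{lemma}

\begin{proof}
Let $\zeta=\min\{1,\dist(\cdot,\Omega\setminus K)\}$. Since $|E_{\ell_i}|\le h_i/2$,
\[
\Hd(\Sigma_i\cap K)\ge h_i^{-1}\int u_i\dv(\zeta E_{\ell_i})\ge|K|/h_i-CR^{d-1}-C_R\delta_K .
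\]
Next, for every $\phi\in H_0^1(K)$,
\begin{equation}\label{dual}
\int_K|E_I|^2\ge\int_K\big(2u_I\phi-|\nabla\phi|^2\big).
\end{equation}
Put
\begin{equation}\label{mu}
\mu(\ell,\ell';K)=\frac1{|K|}\max_{\phi\in H_0^1(K)}\int_K\big(2\ell\ell'\phi-|\nabla\phi|^2\big).
\end{equation}
The maximizer is bounded by $CR^2$, so $\int_K|E_{\{i,j\}}|^2\ge\mu(\ell_i,\ell_j;K)|K|-C_R\delta_K$. Dropping the fields with $|I|\ge3$, we find
\[
\frac{\mathcal R(K)+C_R\delta_K}{|K|}\ge\sum_{i<j}\big(\mu(\ell_i,\ell_j;K)-H_{\{i,j\}}(g^0)\big)-\frac CR-C\eps .
\]
Take any sequence of skew cells with $R\to\infty$ and $\eps\to0$. Along a subsequence all the $p_i$ converge. The limits have distinct lengths, and at least two of them are not orthogonal. By Lemma \ref{lem:pair}, the right-hand side has a positive lower limit along this subsequence. The lemma follows by contradiction.
\end{proof}

\subsection{Regular cells}

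\begin{lemma}\label{lem:reg}
Let $\Omega_{\rm reg}$ be the union of the regular cells, and let $n_{\rm irr}$ be the number of other cells. Then
\[
\mathcal R(\Omega_{\rm reg})\ge\sum_{K\ \rm regular}\big(c\,\alpha_K^2-C_R\delta_K^2\big)-CR^{d-1}n_{\rm irr}.
\]
\end{lemma}

\begin{proof}
Call a function \emph{negligible} if its $L^1$ norm on each regular cell is at most $C_R\delta_K(\delta_K+\alpha_K)$. On such a cell, $|\nabla^2\theta|\le C_R\delta_K$ and $|g-g^0|\le C_R(\delta_K+\alpha_K)$.

We will compose functions $\Psi(\theta,P)$, smooth in $P$ with values in $L^2(\T^n)$, with the map $x\mapsto(\theta(x),P(x))$. By Sobolev embedding in the variable $P$, the supremum of $|\Psi(\cdot,P)|$ over the compact range \eqref{near} belongs to $L^2(\T^n)$. Since $\theta$ is a submersion with uniform bounds, the composition is bounded in $L^1$ on unit balls, independently of $R$. For functions with values in $H^1(\T^n)$, the chain rule holds by approximation. The symbol $O(\cdot)$ below allows a factor of this kind.

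\emph{Step 1: trial functions.} For $|I|\ge2$ and $1\le i\le n$, set
\[
\phi_I=\Phi_I(\theta,g),\qquad\xi_i=\frac{\sin\theta_i}2\,\frac{\nabla\theta_i}{|\nabla\theta_i|},
\]
and define the Lagrangian
\[
\mathcal L[\theta]=\sum_i\lambda_i\sq(\theta_i)\dv\xi_i+\sum_{|I|\ge2}\eps^{|I|-2}\big(2\sq_I(\theta)\,\phi_I-|\nabla\phi_I|^2\big).
\]
These quantities are unchanged when any $\theta_i$ is replaced by $-\theta_i$. So they are well defined near $\Omega_{\rm reg}$.

Let $\zeta=\min\{1,\dist(\cdot,\Omega\setminus\Omega_{\rm reg})\}$, with $\zeta=1$ if all cells are regular. The set $\{0<\zeta<1\}$ is covered by $CR^{d-1}n_{\rm irr}$ unit balls centered in $\Omega_{\rm reg}$. We use $\Hd(\Sigma_i\cap\Omega_{\rm reg})\ge\int u_i\dv(\zeta\xi_i)$, and the analogue of \eqref{dual} on $\Omega_{\rm reg}$ with the trial function $\zeta\phi_I$.

For $i\in I$, the function $\Phi_I(\cdot,g^0)$ is odd under $\theta_i\mapsto\pi-\theta_i$. Therefore
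\begin{equation}\label{vanish}
|\phi_I|\le C\Big(\min_{i\in I}|\cos\theta_i|+|g-g^0|\Big),\qquad|\dv\xi_i|\le C\big(|\cos\theta_i|+|\nabla^2\theta|\big).
\end{equation}
By \eqref{replace}, replacing each $u_i$ by $\sq\theta_i$ produces only negligible errors. Hence
\begin{equation}\label{Rlow}
\mathcal R(\Omega_{\rm reg})\ge\int\zeta\,\big(\mathcal L[\theta]-W_0\big)-C_R\sum_{K\ \rm regular}\delta_K(\delta_K+\alpha_K)-CR^{d-1}n_{\rm irr}.
\end{equation}

\emph{Step 2: averaging.} The Lagrangian is a polynomial of degree two in $\nabla^2\theta$. Its constant term is
\[
\mathcal L_0(\theta,g)=\sum_i\frac{\lambda_i}2|\cos\theta_i|\sqrt{g_{ii}}+\sum_{|I|\ge2}\eps^{|I|-2}\Big(2\sq_I\Phi_I-\sum_{i,j}g_{ij}\,\partial_{\theta_i}\Phi_I\,\partial_{\theta_j}\Phi_I\Big),
\]
whose mean over $\T^n$ is $W(g)$. Let $\chi(\cdot,g)$ be the mean zero solution of $\sum g_{ij}\partial_{\theta_i}\partial_{\theta_j}\chi=\mathcal L_0-W(g)$, and put $X=\sum_i\partial_{\theta_i}\chi(\theta,g)\nabla\theta_i$. Then $\dv X$ equals $\mathcal L_0-W(g)$ plus terms linear in $\nabla^2\theta$. Thus, for every smooth map $\theta$ satisfying \eqref{near},
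\begin{equation}\label{expand}
\mathcal L[\theta]=W(g)+\dv X+\sum_iA_i(\theta,P):\nabla^2\theta_i+O(|\nabla^2\theta|^2).
\end{equation}
Here the $A_i$ are symmetric $d\times d$ matrices, smooth in $P$ with values in $L^2(\T^n)$.

The field $X$ and each term of \eqref{expand} are unchanged when any $\theta_i$ changes sign. In particular, $A_i(-\theta,-P)=-A_i(\theta,P)$. Replacing $\theta(x)$ by $\theta(-x)$ shows that $A_i(\theta,-P)=A_i(\theta,P)$. So $A_i$ is odd in $\theta$ and has mean zero.

\emph{Step 3: stationarity.} Let $\mathsf D_a=\sum_jP_{aj}\partial_{\theta_j}$. From now on we sum over repeated indices $a,b,c\in\{1,\dots,d\}$. We claim that
\begin{equation}\label{stat}
\mathsf D_a\mathsf D_bA_i^{ab}=0\quad\text{on }\T^n,\qquad\text{whenever }P^{\rm T}P=g^0 .
\end{equation}
Fix such a $P$, and let $\theta^t=P^{\rm T}x+t\varphi$ with $\varphi\in C_c^\infty(\R^d;\R^n)$. We first check that $\int(\mathcal L[\theta^t]-\mathcal L[\theta^0])=o(t)$.

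The term with coefficient $\lambda_i$ contributes the change in area of $\{\cos\theta^t_i=0\}$. This is $O(t^2)$, because the surfaces are flat at $t=0$. Since $-\Delta\phi_I^0=\sq_I\theta^0$, the term indexed by $I$ contributes
\[
2\int(\sq_I\theta^t-\sq_I\theta^0)\,\phi_I^t-\int|\nabla(\phi_I^t-\phi_I^0)|^2 .
\]
The first integral is $O(t^2)$ by \eqref{vanish}. The second is $O(|t|^{3/2})$, as $\Phi_I\in C^{1,3/4}$.

On the right of \eqref{expand}, $\int(W(g^t)-W_0)=O(t^2)$, and $X^t-X^0$ has compact support. Dividing by $t$ and letting $t\to0$ gives $\sum_i\int A_i(P^{\rm T}x,P):\nabla^2\varphi_i\,dx=0$. Since $\varphi$ is arbitrary and $P^{\rm T}$ is onto, \eqref{stat} follows.

\emph{Step 4: the linear term is almost a divergence.} Let $B_i(\cdot,P)\in H^2(\T^n)$ be the mean zero solution of $\mathsf D_c\mathsf D_cB_i=A_i$. By \eqref{stat}, $\mathsf D_a\mathsf D_bB_i^{ab}$ vanishes when $g=g^0$. In general it is therefore $O(|g-g^0|)$. Define a vector field $Y$ by
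\[
Y_c=\sum_i\Big(\mathsf D_cB_i^{ab}\,\partial_{ab}\theta_i-\mathsf D_aB_i^{cb}\,\partial_{ab}\theta_i+\mathsf D_aB_i^{ab}\,\partial_{bc}\theta_i-\mathsf D_aB_i^{ac}\,\Delta\theta_i\Big).
\]
Under sign changes $B_i$ transforms like $A_i$, so $Y$ is well defined near $\Omega_{\rm reg}$. We compute its divergence using $\partial_c[\Psi(\theta,P)]=\mathsf D_c\Psi+O(|\nabla^2\theta|)$. The third derivatives of $\theta_i$ cancel between the first two terms and between the last two. The second derivatives of $B_i$ cancel between the middle two. What remains is
\[
\dv Y=\sum_iA_i:\nabla^2\theta_i-\sum_i(\mathsf D_a\mathsf D_bB_i^{ab})\,\Delta\theta_i+O(|\nabla^2\theta|^2).
\]
The last two terms are negligible. So $\mathcal L[\theta]-W(g)-\dv(X+Y)$ is negligible.

\emph{Step 5: conclusion.} We have $|\int\zeta\dv(X+Y)|\le\int|\nabla\zeta|\,|X+Y|\le CR^{d-1}n_{\rm irr}$. Since $\zeta=1$ on $B_1(x_K)$, \eqref{Wlow} and \eqref{theta} give $\int_K\zeta\,(W(g)-W_0)\ge c\alpha_K^2-C_R\delta_K^2$ for regular $K$. We insert these bounds in \eqref{Rlow} and apply Young's inequality to $C_R\delta_K\alpha_K$.
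\end{proof}

\subsection{Proof of Theorem \ref{thmA}}

First fix $R\ge R_1$ so large that the constant $CR^{d-1}$ in Lemma \ref{lem:reg} is at most $c_1|B_{R/2}|/4$. Then fix $\delta_0$ so small that, in addition to the earlier requirements, Lemma \ref{lem:skew} gives $\mathcal R(K)\ge c_1|K|/2$ on skew cells. From now on constants may depend on $R$ and $\delta_0$.

On a defective cell, $1\le\delta_K^2/\delta_0^2$ and $\mathcal R(K)\ge-W_0|K|\ge-C\delta_K^2$. If $n_{\rm skew}$ is the number of skew cells, we obtain
\[
\mathcal R(\Omega)\ge c\sum_{K\ \rm regular}\alpha_K^2+c\,n_{\rm skew}-C\sum_K\delta_K^2 .
\]

At $\Hd$-a.e.\ point of $\Sigma_i\cap\Sigma_j$, the two normals agree up to sign. In a regular cell, a unit vector cannot have inner product at least $0.9$ in modulus with both $p_i/k_i$ and $p_j/k_j$. So $\Hd(\Sigma_i\cap\Sigma_j\cap K)\le C\delta_K^2$ by \eqref{tilt}. In the other cells, this area is at most $C(1+\delta_K^2)$ by Lemma \ref{lem:comp}(i). Hence
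\[
\sum_{i<j}\Hd(\Sigma_i\cap\Sigma_j)\le Cn_{\rm skew}+C\sum_K\delta_K^2 .
\]
For $\eps$ below a threshold independent of $\Omega$, \eqref{split} and \eqref{overlap} now yield
\begin{equation}\label{final}
J(u)-\bar J|\Omega|\ge\frac12D(\Omega)+c\,\eps\sum_{K\ \rm not\ defective}\alpha_K^2 .
\end{equation}
Checkerboards of widths $h_i$ have energy density $\bar J$, so $J_*=\bar J$.

To prove (ii), apply Proposition \ref{prop:stab} on $B_{\rho+3R}(x_K)$. Let $\tilde\delta_K^2\ge\delta_K^2$ be the defect in the corresponding larger ball. If $\tilde\delta_K$ is small, then $K$ is not defective, and each $u_i$ is $C\tilde\delta_K$-close to a lamella in $L^1(B_{\rho+3R}(x_K))$. By the argument for \eqref{theta}, its wave vector is within $C\tilde\delta_K$ of $\pm\nabla\theta_i(x_K)$, hence of $\pm p_i$. Making these vectors orthogonal gives $\mathrm d_\rho\le C(\alpha_K+\tilde\delta_K)$ on $K$. If $\tilde\delta_K$ is not small, then $\mathrm d_\rho\le|B_\rho|\le C\tilde\delta_K$. Since $\sum_K\tilde\delta_K^2\le CD(\Omega)$, (ii) follows from \eqref{final}.

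The family $\mathcal U$ is compact in $L^1_{\rm loc}$, so (ii) implies (i). For (iii) we may assume that $L$ is large. The torus $\Omega_L$ carries a checkerboard aligned with the axes, of widths $h_i+O(1/L)$. By criticality, its energy density is $J_*+O(L^{-2})$. Now apply (ii). \qed

\section{Locked sub-charges}\label{sec:locked}

We now use sub-charges without any energetic coupling. They interact only because some combinations of their signs do not correspond to any phase.

\subsection{Cyclic lamellae}

\begin{lemma}\label{lem:clock}
Let $q\ge2$. Let $w_0,\dots,w_{q-1}$ be lamellae of width $h$ whose product is a lamella of width $h/q$. Suppose that $(w_j)_j$ takes its values a.e.\ among the $2q$ sign vectors $(\sgn\sin(t-j\pi/q))_j$, $t\notin(\pi/q)\Z$. Then $w_j=\sgn\sin(\theta-j\pi/q)$ for all $j$, where $\theta$ is affine and $|\nabla\theta|=\pi/h$.
\end{lemma}

\begin{proof}
Each interface plane of the product is an interface plane of some $w_j$. Among $q$ consecutive planes of the product, at most one belongs to a given $w_j$. So each $w_j$ has exactly one of them, and each of them belongs to exactly one $w_j$. Hence all the $w_j$ are parallel to the product, and they have no other interfaces.

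Crossing an interface thus changes one sign, which is a step to a neighbor in the cycle of $2q$ sign vectors. Consecutive crossings change different signs, so the walk on the cycle never reverses.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propC}]
Apply \eqref{calh} to $u_1$ and $u_2$ with width $h$, and to $u_1u_2$ with width $h/2$. Add the three identities with weights $1$, $1$ and $\eps$. The left-hand side is \eqref{J} with the matrix \eqref{par}. Its tensions are $\frac{h^3}6(1+\frac\eps8)=\sigma$ between cyclic neighbors, and $h^3/3=2\sigma/(1+\eps/8)$ for $AC$ and $BD$. Hence
\[
J(u)\ge\big(h^2/2+\eps h^2/16\big)|\Omega| .
\]
The cyclic pattern has no $AC$ or $BD$ interface, so it attains this bound. Conversely, equality forces all three defects to vanish. We conclude by Lemma \ref{lem:comp}(ii) and Lemma \ref{lem:clock} with $q=2$.
\end{proof}

\subsection{Proof of Theorem \ref{thmB}}

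\emph{Step 1: the wave vectors.} Let $k_1,\dots,k_m$ be a $\Z$-basis of $\Lambda$, so $m\ge2$. Call a finite set \emph{linked} if it can be listed, starting with $k_1,\dots,k_m$, so that every later element has the form
\begin{equation}\label{link}
k''=\pm k\pm k',\qquad k,k'\text{ earlier in the list and linearly independent over }\mathbb Q .
\end{equation}
Finite unions of linked sets are linked.

Every nonzero element of $\Lambda$ belongs to a linked set. An element with at least two nonzero coordinates is reached from some $\pm k_a\pm k_b$, $a\ne b$, by adding or subtracting one basis vector at a time, always keeping two nonzero coordinates. For the other elements, use $jk_a=(jk_a+k_b)-k_b$.

Choose a linked set $\Lambda_1$ that contains all $k_a+k_b$ with $a<b$, and all $Ok_a$ with $O\in\mathcal G$. Then $\Lambda_0=\bigcup_{O\in\mathcal G}O\Lambda_1$ is invariant. It is also linked, because $O\Lambda_1$ is built from the vectors $Ok_a$ by steps \eqref{link}.

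\emph{Step 2: the parameters.} For $t\in\widehat\Lambda$, let $\Pi(t)=(\lfloor4t(k)/\pi\rfloor\bmod8)_{k\in\Lambda_0}$. Let $\mathcal S$ be the set of values that $\Pi$ takes with positive Haar probability, and let $\omega_s$ be these probabilities. For $k\in\Lambda_0$, the functions
\[
w_{k,j}=\sgn\sin\big(t(k)-j\pi/4\big)\quad(0\le j\le3),\qquad w_{k,4}=\prod_{j=0}^3w_{k,j}=-\sgn\sin\big(4t(k)\big)
\]
are a.e.\ functions of $\Pi(t)$ and have mean zero. They are therefore sub-charges, and together they separate the phases. Assign to them the widths $h_{k,j}=\pi/|k|$ for $j\le3$, and $h_{k,4}=\pi/(4|k|)$. Set
\[
\gamma_{ss'}=\sum_{k,j}w_{k,j}(s)\,w_{k,j}(s'),\qquad c_{ss'}=\sum_{k,j}\frac{h_{k,j}^3}6\,\mathbf 1_{\{w_{k,j}(s)\ne w_{k,j}(s')\}} .
\]
The matrix is admissible, and the tensions form a metric on $\mathcal S$. Let $D$ be the sum of the defects of all the sub-charges, and let $\bar J=\sum_{k,j}h_{k,j}^2/4$. By \eqref{calh},
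\begin{equation}\label{sumD}
J(u)=\bar J|\Omega|+D(\Omega).
\end{equation}
Appendix \ref{app:upper} constructs configurations on $\Omega_L$ with energy $(\bar J+o(1))L^d$. So $J_*=\bar J$, and the first assertion of (iii) holds.

\emph{Step 3: locking.} Let $U:\R^d\to\mathcal S$ be such that every $w_{k,j}\circ U$ is a lamella of width $h_{k,j}$. We show that $U$ is a multigrid. The converse is clear.

Lemma \ref{lem:clock} with $q=4$ gives affine maps $\theta_k(x)=p_k\cdot x+t_k$ into $\R/2\pi\Z$, with $|p_k|=|k|$ and $U_k=\lfloor4\theta_k/\pi\rfloor\bmod8$. Since $U$ takes values in $\mathcal S$, for a.e.\ $x$ there is $t\in\widehat\Lambda$ such that
\begin{equation}\label{arc}
\theta_k(x)\text{ and }t(k)\text{ lie in the same arc }\big(j\pi/4,(j+1)\pi/4\big),\quad\text{for each }k\in\Lambda_0 .
\end{equation}
For a step \eqref{link}, the affine map $\theta_{k''}-(\pm\theta_k\pm\theta_{k'})$ therefore stays within $3\pi/4$ of $0$. It misses part of the circle, so it is a constant $\vartheta$. Thus $p_{k''}=\pm p_k\pm p_{k'}$. By induction, $k\mapsto p_k$ is the restriction of an additive map on $\Lambda$. This map preserves the lengths of all $k_a$ and $k_a+k_b$, hence the Gram matrix of the basis. Consequently $p_k=Ok$ for some $O\in O(d)$.

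It remains to show that $\vartheta=0$ in each step. Since $Ok$ and $Ok'$ are independent over $\mathbb Q$, the map $(\pm\theta_k,\pm\theta_{k'})$ has dense range in $\T^2$. When both components lie in $(0,\pi/4)$, \eqref{arc} and the additivity of $t$ give $\theta_{k''}\in[0,\pi/2]$. So the arc $(0,\pi/2)+\vartheta$ is contained in $[0,\pi/2]$, and $\vartheta=0$. Hence $k\mapsto t_k$ is also the restriction of an additive map, and $U$ has the form \eqref{multi}.

\emph{Step 4: conclusion.} Part (i) follows from \eqref{sumD}, Lemma \ref{lem:comp}(ii) and Step 3. The same two facts show, by contradiction, that for given $\rho,\eta$ there are $R,\delta>0$ such that $D(B_R(x))\le\delta$ implies $\mathrm d_\rho(x)\le\eta$. For the periodic lift, $\int_\Omega D(B_R(x))\,dx=|B_R|\,D(\Omega)$. Chebyshev's inequality gives (ii), and with it the second assertion of (iii). \qed

\begin{remark}\label{rem:pert}
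Let $J_\tau$ be the energy obtained by adding to this matrix $\tau$ times a fixed non-degenerate admissible matrix, so that $J_\tau\ge J$. Tiling $\Omega_L$ with slightly dilated copies of one nearly optimal configuration shows that $\lim_{\tau\to0}\limsup_{L\to\infty}L^{-d}\min J_\tau=J_*$. By (ii), the minimizers of these non-degenerate energies also satisfy $L^{-d}|\{\mathrm d_\rho>\eta\}|\to0$ in this double limit. We do not claim exact quasiperiodicity for fixed $\tau>0$.
\end{remark}

\section{Discussion}\label{sec:disc}

The two theorems produce order in different ways. In Theorem \ref{thmA}, every combination of sub-charges is a phase, and the Coulomb interaction selects the angles. In Theorem \ref{thmB}, the missing combinations force linear relations among the wave vectors, and the optimal widths then determine their geometry.

Several questions remain open. The threshold $\eps_0$ comes from compactness arguments and is not explicit. It would be interesting to locate the transition between the checkerboard and the cyclic lamellae as $\sigma_1-\sigma_2\to0$ at fixed $\eps$.

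Our proof also uses the reflection symmetry of \eqref{par}, which makes flat interfaces stationary. For general nearby parameters we expect a crystal with slightly curved faces, but we have not proved this. The same issue, together with small divisors, arises if one tries to make Remark \ref{rem:pert} exact.

Finally, two crossing lamellae already create four phases, so our method gives no crystals in binary or ternary systems. We have not tried to reduce the number of phases in Theorem \ref{thmB}, and we do not know how many are needed for icosahedral order.

\appendix

\section{Two lamellae at an arbitrary angle}

\begin{lemma}\label{lem:pair}
Consider a sequence of convex sets $K$, each containing a ball of radius $R/2$ and contained in a ball of radius $R$, with $R\to\infty$. Let $\ell,\ell'$ be sequences of lamellae, with arbitrary shifts, whose wave vectors tend to nonzero vectors $p,p'$ with $|p|\ne|p'|$. Then the quantity \eqref{mu} satisfies
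\[
\liminf\mu(\ell,\ell';K)\ge H_\perp:=H_{\{1,2\}}\big(\diag(|p|^2,|p'|^2)\big),
\]
with strict inequality if $p\cdot p'\ne0$.
\end{lemma}

\begin{proof}
Suppose first that $p$ and $p'$ are not parallel, and let $g$ be their Gram matrix. The periodic potential of $\ell\ell'$ has bounded periods and is bounded in $C^1$ along the sequence. Cutting it off within unit distance of $\partial K$ gives $\liminf\mu\ge H_{\{1,2\}}(g)$. Now use \eqref{jensen}.

Suppose next that $p$ and $p'$ are parallel. Scale the limiting widths to $1$ and $\kappa>1$. The number $H_\perp$ is the mean of the solution of $-\Delta\phi=1$ on a $1\times\kappa$ rectangle with zero boundary values. Separation of variables gives
\begin{equation}\label{torsion}
12H_\perp=1-\frac{192}{\pi^5\kappa}\sum_{j=1,3,5,\dots}\frac{\tanh(j\pi\kappa/2)}{j^5}\le1-\frac{0.57}\kappa .
\end{equation}

Take an exactly parallel pair of widths $1$ and $\kappa$. On each wide layer, solve $-\phi''=\ell\ell'$ with zero boundary values. Then $\phi$ and $\phi'$ are bounded independently of the shifts, and $\int(2\ell\ell'\phi-\phi'^2)=\int\phi'^2$ on each wide layer. We claim that the averages of $12\phi'^2$ over long intervals are at least
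\begin{equation}\label{parallel}
1-\frac9{16\kappa}-o(1),
\end{equation}
uniformly in the shifts.

Let $\kappa\ge2$, and let $y$ be the scalar field of the narrow lamella. Its mean square is $1/12$, and its integral over any interval is at most $1/4$ in modulus. On a wide layer, $\phi'=\pm(y-\bar y)$, where the mean $\bar y$ of $y$ over that layer satisfies $|\bar y|\le1/(4\kappa)$. This gives the bound $1-3/(4\kappa^2)-o(1)$, which implies \eqref{parallel}.

Let $1<\kappa<2$. On an interval of length $t$ without interfaces, $12\int\phi'^2\ge t^3$. Each interface of the wide lamella cuts a different narrow layer into pieces of lengths $t$ and $1-t$. This lowers the sum of the cubes by $3t(1-t)$. There are $1/\kappa$ cuts per unit length, and successive values of $t$ differ by $\kappa$ modulo $1$. If $\kappa$ is irrational, the averages of $3t(1-t)$ tend uniformly to $1/2$. If $\kappa$ has denominator $q\ge2$, then $t$ runs through $(j+\tau)/q$ for $0\le j<q$ and some $\tau\in[0,1)$. The average is then
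\[
\frac12+\frac{3\tau(1-\tau)-1/2}{q^2}\le\frac12+\frac1{4q^2}\le\frac9{16}.
\]
This proves \eqref{parallel}.

Since $9/16<0.57$, a cutoff of $\phi$ shows that there are $T,c>0$ such that $\mu\ge H_\perp+c$ for every exactly parallel pair, on every cube of side $T$ aligned with its normal. Disjoint cubes of this kind fill $K$ up to a volume $o(|K|)$. On each of them, the given pair is uniformly $o(1)$-close in $L^1$ to an exactly parallel pair of the limiting widths. Adding the trial functions of the cubes gives $\liminf\mu\ge H_\perp+c$.
\end{proof}

\section{Competitors with exact volume fractions}\label{app:upper}

We use the notation of the proof of Theorem \ref{thmB}. Choose $k_0\in\R^d$ outside the rational span of $\Lambda$ and not parallel to any element of $\Lambda_0$. For $0\le a\le m$, choose $k_a^L\in(2\pi/L)\Z^d$ with $k_a^L\to k_a$. Extend $k\mapsto k^L$ additively to $\Lambda$, and put $U^L(x)=\Pi(k\mapsto k^L\cdot x)$.

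For large $L$, the map $U^L$ takes values in $\mathcal S$ almost everywhere. Its sub-charges are lamellae on $\Omega_L$ whose widths tend to the $h_{k,j}$. The sum of their energies is therefore $(\bar J+o(1))L^d$. Only the volume constraints need to be corrected.

Under $x\mapsto(k_a^L\cdot x)_{0\le a\le m}$, the normalized volume of $\Omega_L$ converges weakly to Haar measure on $\T^{m+1}$, because each nontrivial character has mean zero for large $L$. Fix $\tau\in(0,1)$ and let
\[
Z=\{x:\ k_0^L\cdot x\bmod2\pi\in(0,2\pi\tau)\}.
\]
The volume fractions of $U^L$ in $\Omega_L\setminus Z$ tend to $(\omega_s)$, and every $\omega_s$ is positive. So for large $L$ we can refill all slabs of $Z$ in the same way, with one flat layer of each phase, so that the constraints hold exactly.

This adds interfacial energy at most $C|k_0|L^d$. It changes the sub-charge $w_{k,j}$ by a periodic function of $(k_0^L\cdot x,\,k^L\cdot x)$ with mean zero and mean square at most $4\tau$. Since $k_0$ and $k$ are not parallel, the frequencies of this function are bounded away from zero. Its field thus has squared $L^2$ norm at most $C(k_0)\tau L^d$. We obtain
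\[
\limsup_{L\to\infty}L^{-d}\min J\le\bar J+C|k_0|+C(k_0)\sqrt\tau .
\]
Finally, let $\tau\to0$ and then $k_0\to0$.

\begin{thebibliography}{99}\small

\bibitem{AFM} E. Acerbi, N. Fusco, M. Morini, Minimality via second variation for a nonlocal isoperimetric problem, \emph{Comm. Math. Phys.} 322 (2013), 515--557.

\bibitem{ABLW1} S. Alama, L. Bronsard, X. Lu, C. Wang, Periodic minimizers of a ternary non-local isoperimetric problem, \emph{Indiana Univ. Math. J.} 70 (2021), 2557--2601.

\bibitem{ABLW2} S. Alama, L. Bronsard, X. Lu, C. Wang, On a quaternary non-local isoperimetric problem, arXiv:2307.12504.

\bibitem{ACO} G. Alberti, R. Choksi, F. Otto, Uniform energy distribution for an isoperimetric problem with long-range interactions, \emph{J. Amer. Math. Soc.} 22 (2009), 569--605.

\bibitem{AB} L. Ambrosio, A. Braides, Functionals defined on partitions in sets of finite perimeter II, \emph{J. Math. Pures Appl.} 69 (1990), 307--333.

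\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{Bates} F. S. Bates et al., Multiblock polymers: panacea or Pandora's box?, \emph{Science} 336 (2012), 434--440.

\bibitem{dB} N. G. de Bruijn, Algebraic theory of Penrose's non-periodic tilings of the plane I, II, \emph{Indag. Math.} 43 (1981), 39--66.

\bibitem{CDKM} S. Conti, G. Dolzmann, B. Kirchheim, S. M\"uller, Sufficient conditions for the validity of the Cauchy--Born rule close to $SO(n)$, \emph{J. Eur. Math. Soc.} 8 (2006), 515--530.

\bibitem{DR} S. Daneri, E. Runa, Exact periodic stripes for minimizers of a local/nonlocal interaction functional in general dimension, \emph{Arch. Ration. Mech. Anal.} 231 (2019), 519--589.

\bibitem{EKM} A. van Enter, H. Koivusalo, J. Mi\c{e}kisz, Sturmian ground states in classical lattice-gas models, arXiv:1906.12103.

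\bibitem{FT} L. Flatley, F. Theil, Face-centered cubic crystallization of atomistic configurations, \emph{Arch. Ration. Mech. Anal.} 218 (2015), 363--416.

\bibitem{GP} Y. van Gennip, M. A. Peletier, Copolymer--homopolymer blends: global energy minimisation and global energy bounds, \emph{Calc. Var. Partial Differential Equations} 33 (2008), 75--111.

\bibitem{GT} D. Gilbarg, N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{LP} R. Lifshitz, D. M. Petrich, Theoretical model for Faraday waves with multiple-frequency forcing, \emph{Phys. Rev. Lett.} 79 (1997), 1261--1264.

\bibitem{Mu} S. M\"uller, Singular perturbations as a selection criterion for periodic minimizing sequences, \emph{Calc. Var. Partial Differential Equations} 1 (1993), 169--204.

\bibitem{NO} H. Nakazawa, T. Ohta, Microphase separation of ABC-type triblock copolymers, \emph{Macromolecules} 26 (1993), 5503--5511.

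\bibitem{OK} T. Ohta, K. Kawasaki, Equilibrium morphology of block copolymer melts, \emph{Macromolecules} 19 (1986), 2621--2632.

\bibitem{R1} D. Reggiani, Global minimality of lamellae for isotropic Ohta--Kawasaki and Yukawa energies, arXiv:2610.08485.

\bibitem{R2} D. Reggiani, A calibration approach to lamellar minimizers of the Ohta--Kawasaki and Yukawa energies, arXiv:2612.39434.

\bibitem{RW00} X. Ren, J. Wei, On the multiplicity of solutions of two nonlocal variational problems, \emph{SIAM J. Math. Anal.} 31 (2000), 909--924.

\bibitem{RW03} X. Ren, J. Wei, Triblock copolymer theory: ordered ABC lamellar phase, \emph{J. Nonlinear Sci.} 13 (2003), 175--208.

\bibitem{sq} \emph{Square-lattice crystallization of two-component Coulomb systems with hard cores}, preprint, arXiv:2612.50876.

\bibitem{SAKR} P. Subramanian, A. J. Archer, E. Knobloch, A. M. Rucklidge, Three-dimensional icosahedral phase field quasicrystal, \emph{Phys. Rev. Lett.} 117 (2016), 075501.

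\bibitem{Th} F. Theil, A proof of crystallization in two dimensions, \emph{Comm. Math. Phys.} 262 (2006), 209--236.

\bibitem{Wh} G. B. Whitham, A general approach to linear and non-linear dispersive waves using a Lagrangian, \emph{J. Fluid Mech.} 22 (1965), 273--283.

\bibitem{XD} Z. Xu, Q. Du, On the ternary Ohta--Kawasaki free energy and its one-dimensional global minimizers, arXiv:2111.09877.

\end{thebibliography}

\end{document}
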